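# A COMPLETE CALCULUS FOR CONDITIONAL OBJECTS OF ALL ORDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goodman defined the measure-free conditional object $(a|b)$ as the solution set of $x\cdot b=a\cdot b$. He observed that applying this definition to conditional objects themselves destroys closure under the boolean operations. This paper studies the hierarchy obtained by alternately conditioning and closing under those operations. Each new order loses some law of the preceding one. Nevertheless, the laws and finite rules valid at every order are decidable. After an explicit translation, they are exactly the consequences of the axioms for Heyting algebras with a De Morgan negation and one further identity.

Completeness rests on a combinatorial theorem: every finite poset with least and greatest elements is a bi-p-morphic image of a finite boolean lattice. The map can be chosen to carry complementation to any given order-reversing involution. This also axiomatizes the bi-intuitionistic logic of finite boolean lattices.

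## 1. INTRODUCTION

For events $a,b$ in a boolean algebra $\Omega$, Goodman [1] puts

$$(a|b)=\{x\in\Omega : x\cdot b=a\cdot b\}, \tag{1.1}$$

and combines such sets by applying $\vee,\cdot,(\ )'$ to their elements. These are the *class operations*. In Section 4 of [1], definition (1.1) is used again, with conditional objects in place of events. The resulting objects are not closed under the class operations, and Goodman returns them to the first level by taking unions.

Suppose instead that they are kept, combined, and conditioned again. Three questions arise:

> What objects appear at the $n$-th stage?
> Which laws survive at every stage?
> Can one decide whether a proposed law survives?

The first has a short answer, given below. The other two are the subject of the paper. The treatment is algebraic throughout, and no probabilities are assigned to higher order objects.

The calculus that will be needed is given in Table 1. An algebra $(A,\vee,\cdot,\to,{}',0,1)$ satisfying (1.2)–(1.4) is a *symmetric Heyting algebra* [3]. Let $\mathcal K$ be the variety of those which also satisfy (1.5). Boolean algebras belong to $\mathcal K$, with $b\to a=b'\vee a$.

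| Axiom | |
|---|---|
| $(A,\vee,\cdot,0,1)$ is a bounded distributive lattice | (1.2) |
| $x\cdot b\le a$ iff $x\le b\to a$ | (1.3) |
| $a''=a$ and $(a\vee b)'=a'\cdot b'$ | (1.4) |
| $a^*\cdot(a^*)'=0$, where $a^*=a\to0$ | (1.5) |

Table 1. Calculus for Conditional Objects of All Orders.

**Lemma 1.** In a symmetric Heyting algebra $A$, the closure of the sets (1.1) under the class operations consists of all intervals $[a,b]$ with $a\le b$. Moreover,

$$(a|b)=[ab,\ b\to a],\qquad [a,b]'=[b',a'], \tag{1.6}$$

$$[a,b]\cdot[c,d]=[ac,bd],\qquad [a,b]\vee[c,d]=[a\vee c,\ b\vee d]. \tag{1.7}$$

*Proof:* The equation $xb=ab$ says that $ab\le x$ and $xb\le a$. Together with (1.3) and (1.4), this gives (1.6). Any $z\in[ac,bd]$ equals $(z\vee a)(z\vee c)$, which gives the nontrivial inclusion for products. Joins are dual. Finally, $[a,b]=(a|1)\vee(b|1)\cdot(0|0)$. □

A *cube* is a poset $2^n=\{0,1\}^n$, with complementation $x\mapsto x'$. Let $A[n]$ be the set of monotone maps $2^n\to A$. It is a symmetric Heyting algebra under the pointwise lattice operations and

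$$F'(x)=F(x')',\qquad (G\to F)(x)=\bigwedge_{y\ge x}\bigl(G(y)\to F(y)\bigr). \tag{1.8}$$

Identify an interval $[F,G]$ of $A[n]$ with the map $x0\mapsto F(x)$, $x1\mapsto G(x)$. By Lemma 1, conditioning followed by closure turns $A[n]$ into $A[n+1]$. The map $F\mapsto\{F\}$ embeds the former in the latter.

The members of $\Omega[n]$ will be called *conditional objects of order $n$*. Thus $\Omega[1]$ is Goodman's $\tilde\Omega$, and $\Omega[2]$ is the closure of his second level. For the two-element algebra $\mathbf 2$, the lattice $\mathbf 2[n]$ is the free bounded distributive lattice on $n$ generators. The numbers of truth values are therefore the Dedekind numbers $2,3,6,20,168,\dots$. In $\Omega[n]$, the map $F^*$ is constant with value $F(1\cdots1)'$, so

$$\Omega[n]\in\mathcal K. \tag{1.9}$$

A *form* is an expression built from variables and $0,1$ by $\vee,\cdot,{}'$ and $(\ |\ )$. Its *depth* is the greatest nesting of $(\ |\ )$. When the variables take values in $A$, a form of depth $d$ takes a value in $A[d]$. Arguments of unequal depth are first brought to the larger depth by the singleton embedding.

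The value of a form $s$ at $x\in2^d$ is given by a term $s_x$ in the language of Table 1, called a *component* of $s$. Variables and constants are their own components, and surplus final coordinates of $x$ are ignored. The remaining clauses are

$$(s\vee t)_x=s_x\vee t_x,\qquad (st)_x=s_xt_x,\qquad (s')_x=(s_{x'})', \tag{1.10}$$

$$(s|t)_{x0}=s_xt_x,\qquad (s|t)_{x1}=\bigwedge_{y\ge x}(t_y\to s_y). \tag{1.11}$$

A *law* is an equation $s=t$ between forms. It is equivalent to the finite set of its components $s_x=t_x$. A *rule* says that finitely many laws, possibly none, imply another. It *holds at order $n$* if it is true for every $\Omega$ and every assignment of its variables in $\Omega[n]$.

## 2. AN EXAMPLE

Consider a knowledge base in which conditionals may occur inside other conditionals. A simplification routine for it may use a law only if that law remains correct when its variables stand for conditional objects of unknown order. Here are three candidates, all correct for events.

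The first is the chaining property of [1]:

$$(a|bc)\cdot(b|c)=(ab|c). \tag{2.1}$$

Its components are $abc\cdot bc=abc$ and $(bc\to a)(c\to b)=c\to ab$. Both hold in all Heyting algebras, so (2.1) holds at every order.

The second is

$$(a|b)\vee(b|a)=(ab|ab). \tag{2.2}$$

Its upper component is $(b\to a)\vee(a\to b)=1$. This holds at orders 0 and 1 (see Theorem 4.1). At order 2, take $a=\{(0|0)\}$ and $b=\tilde\Omega$. These are the maps $x\mapsto x_1$ and $x\mapsto x_2$, and (1.8) shows that the component fails at $x=00$. Both objects have union $\Omega$, so reduction to the first level conceals the failure.

The third is the rule

$$(0|a)=c\cdot(0|0)\quad\text{implies}\quad c\cdot c'=0. \tag{2.3}$$

Its premise says that $c=a^*$. It holds at every order by (1.9).

The main result says that Table 1 settles every such case.

**Theorem 2.1 Characterization of the Laws of All Orders.**

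For any rule, the following are equivalent:

(i) It holds at every order.

(ii) It holds for all assignments in $\mathbf 2[n]$, for every $n$.

(iii) In every algebra of $\mathcal K$, the components of its premises imply the components of its conclusion.

These conditions are decidable. In particular, a law holds at every order iff its components follow from Table 1.

The difficulty is to realize an abstract counterexample by actual conditional objects. Say that a monotone map $\varphi:X\to P$ of posets *rises at $x$* if every $q\ge\varphi(x)$ equals $\varphi(y)$ for some $y\ge x$. Define *descends at $x$* dually. A map which rises everywhere is a *p-morphism*. One which also descends everywhere is a *bi-p-morphism*. A poset is *bounded* if it has a least element $0$ and a greatest element $1$. Every bi-p-morphism from a cube to a bounded poset is onto.

**Theorem 2.2 Realization.**

For every finite bounded poset $P$ there are an $n$ and a bi-p-morphism $\varphi:2^n\to P$. If $p\mapsto p^\dagger$ is an order-reversing involution of $P$, they can be chosen so that

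$$\varphi(x')=\varphi(x)^\dagger\quad\text{for all }x. \tag{2.4}$$

Both theorems are proved in Section 3.

The interval description of first order objects, and further work on iteration, can be found in Goodman, Nguyen and Walker [2]. The construction of each free distributive lattice from the intervals of the preceding one is classical. Other treatments of iterated conditionals remain three-valued or pass to conditional random quantities; see Castronovo and Sanfilippo [4]. Axiom (1.5) is equivalent to $(a^*)'=a^{**}$, which, as I recall it, defines the variety studied by Meskhi [5]. No novelty is claimed for that variety or for its finite model property.

The closest predecessor of Theorem 2.2 is its one-sided version: finite bounded posets are p-morphic images of cubes. This identifies the intuitionistic logic of cubes as the logic of weak excluded middle, and belongs to the literature on Medvedev's logic [6], [7]. For that version one can send a subset of $P$ to its maximum if it is a chain, and to $1$ otherwise. This map generally fails to descend, since a pair of incomparable elements is sent to $1$ but has only four subsets. Negation reverses the cube, so conditional objects require both directions. Tame behavior cannot be presumed here: for cubes with the top removed, Almeida and Knudstorp [8] show that even the one-sided logic is undecidable. I know of no earlier proof of either assertion of Theorem 2.2.

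## 3. BASIC PROPERTIES OF IMAGES OF CUBES

The proof first shows that a cube can simulate extra bits, each of which exists only on a prescribed interval. Such bits are then used three times: to obtain descent, to obtain both directions, and to obtain (2.4).

A *tournament* is a set in which, of any two distinct elements, exactly one *beats* the other, and no element beats itself.

**Lemma 2.** For every $N$ there are a finite tournament $\Lambda$, an integer $r\ge1$, and a labelling by $\Lambda$ of the $r$-subsets and $(r+1)$-subsets of a $(2r+1)$-set, such that:

(i) any $N$ or fewer labels are all beaten by a single label;

(ii) every $(r+1)$-set contains $r$-sets of every label;

(iii) every $r$-set lies in $(r+1)$-sets of every label.

*Proof:* Tournaments with property (i) exist by Erdős [9]. Label the $r$-sets independently and uniformly. A given $(r+1)$-set violates (ii) with probability at most $\varepsilon=|\Lambda|(1-1/|\Lambda|)^{r+1}$. This event is mutually independent of all but $r(r+1)$ of the others. By the Lovász local lemma [10], all these events can be avoided when $e\varepsilon(r(r+1)+1)\le1$, which holds for large $r$. For (iii), give each $(r+1)$-set the label of its complement. □

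Let $S_1,\dots,S_d$ be intervals of a cube $X$, with repetitions allowed. Let $X\langle S_1,\dots,S_d\rangle$ consist of the pairs $(x,a)$, where $x\in X$ and $a$ assigns a bit $a_k$ to each $k$ with $x\in S_k$. Put

$$(x,a)\le(y,b)\quad\text{iff}\quad x\le y,\ \text{and } a_k\le b_k \text{ whenever } x,y\in S_k. \tag{3.1}$$

Convexity of intervals makes this transitive, and the result is a bounded poset. For $d=1$ this is Day's doubling construction [11].

**Theorem 3.1**

There is a bi-p-morphism $\psi$ from a cube onto $X\langle S_1,\dots,S_d\rangle$ whose first coordinate $\pi$ satisfies $\pi(z')=\pi(z)'$.

*Proof:* Let $X=2^n$. We prove a stronger statement by induction on $d$. The domain will be a cube $2^I$, where $I$ contains disjoint sets $I_1,\dots,I_n$. The map $\psi$ will be monotone, with $\pi=(\mu_1,\dots,\mu_n)$, where $\mu_j$ depends only on the coordinates in $I_j$ and commutes with complementation. In addition:

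**(D)** If $(y,b)\le\psi(z)$, then $(y,b)=\psi(w)$ for some $w\le z$ agreeing with $z$ on every $I_j$ with $y_j=1$.

**(U)** If $(y,b)\ge\psi(z)$, then $(y,b)=\psi(w)$ for some $w\ge z$ agreeing with $z$ on every $I_j$ with $y_j=0$.

For $d=0$ take the identity. Suppose that $\psi$ has been constructed for $S_1,\dots,S_{d-1}$. Let $S_d$ be given by $x_j=1$ for $j\in J_1$ and $x_j=0$ for $j\in J_0$. Put

$$\sigma=\bigwedge_{j\in J_1}\mu_j,\qquad \tau=\bigvee_{j\in J_0}\mu_j,\qquad T=\bigcup_{j\in J_1}I_j,\qquad F=\bigcup_{j\in J_0}I_j. \tag{3.2}$$

Then $\sigma$ depends only on $T$, and $\tau$ only on $F$. Also, $\pi(z)\in S_d$ iff $\sigma(z)=1$ and $\tau(z)=0$.

Apply Lemma 2 with $N=|I|$. A point $(v,t)$ of the new cube consists of a bit $t$ and, for each $i\in I$, a *block* $v_i\subseteq\{1,\dots,2r+1\}$. Call a block *low* if it has size $r$, and *high* if it has size $r+1$. These are the blocks which carry labels. From $v$ define the following points of $2^I$:

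- $z$ has $z_i=1$ iff $|v_i|>r$.
- $z^-$ is $z$, changed to 0 at every high block.
- For a label $\alpha$, $z^\alpha$ is $z$, changed to 0 at every high block whose label is not beaten by $\alpha$. Call $\alpha$ *safe* if $\sigma(z^\alpha)=1$.
- $z^+$ is $z$, changed to 1 at every low block with a safe label.

Set

$$\chi(v,t)=\tau(z^+)\vee\bigl(t\cdot\sigma(z^-)\bigr). \tag{3.3}$$

The points $z,z^-,z^\alpha$ increase with $v$. Hence so do the set of safe labels and the point $z^+$, and $\chi$ is monotone. Note that

$$\tau(z)=1\ \text{ implies }\ \chi=1,\qquad \sigma(z)=\tau(z)=0\ \text{ implies }\ \chi=0, \tag{3.4}$$

since in the second case no label is safe and $\sigma(z^-)=0$.

The new map sends $(v,t)$ to $\psi(z)$, with $\chi(v,t)$ appended as the $d$-th bit when $\pi(z)\in S_d$. It is monotone. The new $I_j$ consists of the coordinates of the blocks indexed by the old $I_j$. Majority commutes with complementation, so the new $\mu_j$ do also.

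*Verification of (D).* Let $(y,b)$ lie below the image of $(v,t)$. Forget the $d$-th bit, and take $w\le z$ from the old (D). Call $i$ *protected* if it lies in some $I_j$ with $y_j=1$. We must lower $(v,t)$ so that $z$ becomes $w$, without changing protected blocks. If $y\in S_d$, we must also obtain $\chi=b_d$.

Suppose that $y\notin S_d$, or that $b_d=0$. Empty every unprotected block with $w_i=0$, and put $t=0$. If $y\in S_d$, no index in $F$ is protected. So no low block remains in $F$, and $\chi=\tau(w)=0$.

Suppose that $y\in S_d$ and $b_d=1$. Then $\sigma(z)=1$. Also $\chi(v,t)=1$, by (3.1) if $\pi(z)\in S_d$ and by (3.4) otherwise. Choose $\alpha$ beating every label occurring in $v$. It is safe, because $z^\alpha=z$. Whenever $z_i=1$ and $w_i=0$, shrink $v_i$ to a low block labelled $\alpha$. Change nothing else. All of $T$ is protected, so the safe labels and $\sigma(z^-)$ are unchanged. Each shrunken block has a safe label, so $z^+$ is unchanged. Thus $\chi$ remains 1.

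*Verification of (U).* Let $(y,b)$ lie above the image of $(v,t)$, and take $w\ge z$ from the old (U). Now call $i$ protected if it lies in some $I_j$ with $y_j=0$.

Suppose that $y\notin S_d$, or that $b_d=1$. Fill every unprotected block with $w_i=1$, and put $t=1$. If $y\in S_d$, no high block remains in $T$, so $\chi\ge\sigma(w)=1$.

Suppose that $y\in S_d$ and $b_d=0$. Then $\tau(z)=0$, and $\chi(v,t)=0$ by (3.1) or (3.4). Choose $\beta$ beating every label occurring in $v$. Whenever $z_i=0$ and $w_i=1$, enlarge $v_i$ to a high block labelled $\beta$. Change nothing else. Then $z^-$ is unchanged, as are the blocks in $F$, which are protected. If $\alpha$ labels a low block in $F$, then $\alpha$ does not beat $\beta$, so $z^\alpha$ is unchanged. Hence $z^+$ is unchanged on $F$, and $\chi$ remains 0. □

A group of bits attached to the same interval will be called a *register*. Its contents range over a cube. In a move from $x$ to a comparable point $y$, a register present at $y$ but not at $x$ is *fresh*. By (3.1), fresh registers may be given any contents.

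Next consider the subsets of a $(2m+1)$-set. Call the $m$-sets *lower nodes* and the $(m+1)$-sets *upper nodes*. Inclusion makes them an $(m+1)$-regular bipartite graph. By König's theorem, its edges can be colored with $m+1$ colors so that each node meets each color once. Two edges at a common node span a four-element interval, or *square*. The only nodes in that square are the three endpoints of the two edges.

For the rest of the proof of Theorem 2.2, assume $0\ne1$ in $P$, the other case being trivial.

**Lemma 3.** There is a monotone map from a cube onto $P$ which descends everywhere, and rises wherever its value is not $0$.

*Proof:* By Theorem 3.1 and composition, it suffices to construct such a map $\Phi$ on a cube with registers. Take $m=|P|$, and use the colors $P\cup\{\star\}$.

For each upper node $e$ and each $p\in P$, place a two-bit register on the square spanned by the $p$-edge and the $\star$-edge at $e$. Give this $p$-edge the *value* $0$, $p$ or $1$, according as zero, one or two of the bits are on.

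At $e$, let $\Phi$ be the maximum of these $m$ values if they form a chain, and $1$ otherwise. Give the $\star$-edge at $e$ the value $1$ if this result is $1$, and $0$ otherwise. The value of every edge can then be computed at either end.

At a lower node, let $\Phi$ be the minimum of all $m+1$ edge values if they form a chain, and $0$ otherwise. Put $\Phi=0$ on sets of size less than $m$, and $\Phi=1$ on sets of size greater than $m+1$.

At an upper node, changing a value from $0$ to $p$ cannot turn a non-chain into a chain, and changing a value to $1$ makes $\Phi=1$. So $\Phi$ is monotone in the registers there, and dually at lower nodes. The value of an edge is at least $\Phi$ at its lower end and at most $\Phi$ at its upper end. Hence $\Phi$ is monotone.

Distinct edges at a lower node use disjoint registers, since they lead to distinct upper nodes. The nontrivial cases are the following.

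(a) *Descent at a lower node with $\Phi=p\ne0$.* The edge values form a chain with minimum $p$. For $q<p$, the $q$-edge must therefore have value $1$. Turn off one of its bits. Then $\Phi=q$.

(b) *Rise at an upper node with $\Phi=p\ne1$.* For $q>p$, the $q$-edge must have value $0$. Turn on one of its bits. Then $\Phi=q$.

(c) *Descent at an upper node with $\Phi=p\ne0$.* Take the $p$-edge if $p\ne1$, and the $\star$-edge if $p=1$. This edge has value $p$. Move down it, keeping the shared registers and turning all fresh bits on. The other edges at the new node have value $1$, so $\Phi=p$ still. Apply (a).

(d) *Rise at a lower node with $\Phi=p\notin\{0,1\}$.* The $p$-edge has value $p$. Move up it, keeping its register. All other registers at the new node are fresh, and we set them to zero. Then $\Phi=p$ still. Apply (b).

(e) *Descent at a set of size greater than $m+1$.* No registers are present. Move down to an upper node with all bits on, and apply (c).

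Since $\Phi$ takes the value $1$ and descends, it is onto. □

**Lemma 4.** There is a bi-p-morphism from a cube onto $P$.

*Proof:* Let $f:C\to P$ be given by Lemma 3. The dual of that lemma gives a monotone map $g$ from a cube $D$ onto $P$ which rises everywhere, and descends wherever its value is not $1$. Both maps preserve least and greatest elements, being monotone and onto.

Again it suffices to work on a cube with registers. Take $m=3$, with colors $1,2,3,4$.

- For each upper node, place a register with contents $a\in C$ on the square spanned by its edges 1 and 2. Both edges carry the *signal* 1 if $f(a)\ne0$, and 0 otherwise.
- For each lower node, place a register with contents $b\in D$ on the square spanned by its edges 3 and 4. Both edges carry the signal 1 if $g(b)=1$, and 0 otherwise.

Each edge lies in exactly one of these squares, so its ends share exactly one register. Define $\Phi$ as follows.

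- At a lower node, $\Phi=0$ if some incident signal is 0. Otherwise $\Phi=f(a)$, where $a$ is in the register of its edge 1.
- At an upper node, $\Phi=1$ if some incident signal is 1. Otherwise $\Phi=g(b)$, where $b$ is in the register of its edge 3.
- On smaller sets $\Phi=0$, and on larger sets $\Phi=1$.

At each node, $\Phi$ is monotone in the registers. In an upward move along an edge, either the signal starts at 0, so that $\Phi$ starts at $0$, or the signal ends at 1, so that $\Phi$ ends at $1$. Thus $\Phi$ is monotone. We check that it rises.

(a) *An upper node with $\Phi\ne1$.* Here $\Phi=g(b)$. Raise $b$ until $g(b)$ is the desired value $q$. A signal at this node changes only if $q=1$, and in either case $\Phi=q$.

(b) *A lower node with $\Phi\ne0$.* Here $\Phi=f(a)\ne0$, so $f$ rises at $a$. Raising $a$ leaves all signals equal to 1.

(c) *A lower node with $\Phi=0$.* Some signal is 0, since otherwise $\Phi=f(a)\ne0$. Edges 3 and 4 carry the same signal here, so some edge of color other than 3 has signal 0. Move up that edge, keeping its register and setting the fresh registers to zero. All signals at the new node are 0. The register of its edge 3 is fresh, so $\Phi=g(0)=0$. Apply (a).

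(d) *A set of size less than 3.* Move up to any lower node, keeping the shared registers. The register of that node's edges 3 and 4 is fresh, because its square has that node as least element. Set it to zero, and apply (c).

Descent follows by reversing all orders and interchanging $f$ with $g$, colors $1,2$ with $3,4$, and the two signals. □

*Proof of Theorem 2.2:* Lemma 4 gives a bi-p-morphism $h$ from a cube $E$ onto $P$. For (2.4), apply Theorem 3.1 to $X=2^2$ with one register, having contents in $E$, on the one-point interval $\{10\}$. Write $\psi(z)=(10,a(z))$ when $\pi(z)=10$, and put

$$\varphi(z)=\begin{cases}0,&\pi(z)=00,\\ h(a(z)),&\pi(z)=10,\\ h(a(z'))^\dagger,&\pi(z)=01,\\ 1,&\pi(z)=11.\end{cases} \tag{3.5}$$

Since $\pi(z')=\pi(z)'$, this is well defined and satisfies (2.4). It is monotone on each fibre of $\pi$, and hence monotone, since $10$ and $01$ are incomparable.

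Over $10$ it rises and descends, because $\psi$ and $h$ do. By (2.4), the same holds over $01$. From a point over $00$ or $11$, one can move to a point over $10$ with any register contents, and so reach any value in $P$. □

*Proof of Theorem 2.1:* By (1.9), (iii) implies (i). Clearly (i) implies (ii).

Suppose that (iii) fails. By Birkhoff's subdirect representation theorem, it fails in a subdirectly irreducible $A\in\mathcal K$.

Let $e\in A$ satisfy $ee'=0$, so that also $e\vee e'=1$. The relation $xe=ye$ is a Heyting congruence. It respects negation, since it gives $x'\vee e'=y'\vee e'$ and hence $x'e=y'e$. The congruences defined by $e$ and by $e'$ intersect in equality. One of them is therefore equality, so $e\in\{0,1\}$. By (1.5), every $x^*$ is $0$ or $1$. Consequently,

$$xy=0\quad\text{implies}\quad x=0\ \text{ or }\ y=0. \tag{3.6}$$

We pass to a finite algebra by the method of McKinsey and Tarski [12]. Suppose the components of the rule have $k$ subterms. Let $L$ be the bounded sublattice of $A$ generated by their values under the failing assignment, together with the negations of those values. Then $L$ is closed under negation and has at most $2^{2^{2k}}$ elements. Being finite and distributive, it has its own Heyting implication. This agrees with that of $A$ whenever the latter has its value in $L$. So (iii) fails in $L$. Also $L$ satisfies (3.6), and hence (1.5).

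Let $P$ be the poset of prime filters of $L$. By (3.6) and its dual, $P$ has greatest element $L\setminus\{0\}$ and least element $\{1\}$. It carries the usual order-reversing involution $p^\dagger=\{x:x'\notin p\}$ [13]. The map $x\mapsto\hat x=\{p:x\in p\}$ is a lattice isomorphism onto the up-sets of $P$, and

$$\widehat{x'}=\{p:p^\dagger\notin\hat x\},\qquad \widehat{x\to y}=\{p:\text{ every } q\ge p \text{ in }\hat x\text{ lies in }\hat y\}. \tag{3.7}$$

Take $\varphi:2^n\to P$ from Theorem 2.2, and send $x\in L$ to the indicator of $\varphi^{-1}(\hat x)$. This is a bounded lattice embedding into $\mathbf 2[n]$, since $\varphi$ is monotone and onto. Comparing (1.8) with (3.7), it preserves $\to$ because $\varphi$ rises, and it preserves negation by (2.4). Thus (ii) fails.

Finally, the argument shows that (iii) can be decided by inspecting the algebras of $\mathcal K$ with at most $2^{2^{2k}}$ elements. □

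## 4. ADDITIONAL PROPERTIES OF HIGHER ORDER CONDITIONAL OBJECTS

First, no single order can replace "every order" in Theorem 2.1. The following result extends example (2.2).

**Theorem 4.1**

For $k\ge2$, put $a=a_1\cdots a_k$ and $b_i=\prod_{j\ne i}a_j$. The law

$$(a_1|b_1)\vee\cdots\vee(a_k|b_k)=(a|a) \tag{4.1}$$

holds at order $n$ iff $k>\binom{n}{\lfloor n/2\rfloor}$. The set of laws holding at order $n$ decreases strictly with $n$.

*Proof:* The lower components agree, and the upper component is $\bigvee_i(b_i\to a_i)=1$. Homomorphisms $\Omega\to\mathbf 2$ separate points and induce homomorphisms $\Omega[n]\to\mathbf 2[n]$, so we may take $\Omega=\mathbf 2$.

By (1.8), the identity fails iff there are $y_1,\dots,y_k\in2^n$ such that $a_j(y_i)=1$ exactly when $j\ne i$. Such points form an antichain. Conversely, given an antichain, take $a_i$ to be the indicator of $\{y:y\not\le y_i\}$. By Sperner's theorem, the largest antichain has size $\binom n{\lfloor n/2\rfloor}$.

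The sets of laws decrease because $\Omega[n]$ embeds in $\Omega[n+1]$. The binomial coefficient increases strictly for $n\ge1$, and the law $aa'=0$ separates orders 0 and 1. □

Next, although $\to$ does not occur in forms, its use in Table 1 adds no expressive power.

**Theorem 4.2**

Over symmetric Heyting algebras, every equation in the language of Table 1 is equivalent to a law. Hence a symmetric Heyting algebra satisfies all the laws which hold at every order iff it belongs to $\mathcal K$.

*Proof:* Put $\zeta_1=(0|0)$ and $\zeta_{j+1}=(0\cdot\zeta_j\,|\,0)$. Then $\zeta_j$ has depth $j$, and its component at $x$ equals $x_j$. Any form can be padded to a larger depth $d$ by joining it with $0\cdot\zeta_d$. For $x\in2^d$ let

$$m_x=\prod_{x_j=1}\zeta_j,\qquad n_x=\bigvee_{x_j=0}\zeta_j.$$

These are the indicators of $\{y:y\ge x\}$ and $\{y:y\not\le x\}$. For $s,t$ of depth $d$, (1.11) gives

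$$(s\vee n_x\,|\,t\cdot m_x)_{0\cdots01}=t_x\to s_x. \tag{4.2}$$

With $t=1$, this moves any component to position $0\cdots01$. So any two components of forms can be placed at a common depth and position. By (1.10) and (4.2), components are then closed, up to equality, under $\vee,\cdot,{}'$ and $\to$.

Every equation can therefore be written as $s_x=t_x$. This is equivalent to the law $(s\vee n_x)m_x=(t\vee n_x)m_x$. The last assertion follows by applying this to (1.5) and using Theorem 2.1. □

Lastly, Theorem 2.2 has consequences that do not mention conditioning. A *double Heyting algebra* is a Heyting algebra whose order dual is also Heyting. These are the algebras of bi-intuitionistic logic. Write $x^+$ for the least $y$ with $x\vee y=1$.

**Theorem 4.3**

(i) A finite symmetric Heyting algebra with $0\ne1$ embeds in some $\mathbf 2[n]$ iff it satisfies (3.6).

(ii) The double Heyting identities true in all finite free bounded distributive lattices are exactly the consequences of the double Heyting axioms and

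$$x^*\vee x^{**}=1,\qquad x^+\cdot x^{++}=0. \tag{4.3}$$

Equivalently, (4.3) axiomatizes the bi-intuitionistic logic of finite boolean lattices, regarded as Kripke frames.

(iii) Finite boolean lattices and finite bounded posets validate the same tense formulas.

*Proof:* (i) Every nonzero member of $\mathbf 2[n]$ equals 1 at the top of the cube, so (3.6) is necessary. The embedding in the proof of Theorem 2.1 shows that it is sufficient.

(ii) In $\mathbf 2[n]$, the elements $x^*$ and $x^+$ are always $0$ or $1$, so (4.3) holds. Conversely, suppose an identity fails in a subdirectly irreducible double Heyting algebra satisfying (4.3). A complemented element other than $0,1$ would split the algebra as a direct product. By (4.3), it follows that $x^*,x^+\in\{0,1\}$ for all $x$. So (3.6) and its dual hold.

As before, the identity fails in a finite sublattice, whose poset of prime filters is bounded. Take a bi-p-morphism from a cube onto this poset. Inverse image preserves implication because the map rises, and dual implication because it descends. The identity therefore fails in some $\mathbf 2[n]$.

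(iii) Cubes are finite bounded posets, and surjective bi-p-morphisms preserve validity of tense formulas. Apply Theorem 2.2. □

The construction in Theorem 3.1 enlarges the cube at every step, and the resulting orders are very large. The least order needed to refute a law of given length is not determined here.
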